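# Can a Perturbed Classifier Be Calibrated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to the scores of a binary classifier makes its calibration error measurable. We ask how small that error can be when the classifier is designed with the noise in mind. For the hyperbolic secant perturbation of bandwidth $h$, the least $L_1$ calibration error at misclassification rate at most $\alpha\in[h,1/2]$ is $\Theta(\alpha e^{-\alpha/h})$. Exact calibration is therefore impossible, and near-calibration forces mistakes even on separable data. For self-decomposable noise, including Gaussian and Laplace noise, we show that the tail of the noise governs the trade-off. We also give an explicit correction that protects the calibration of a given classifier at a worst-case cost of optimal order, and we find the best exponent of the calibration error for each individual task.

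## 1 Introduction

The calibration error of an arbitrary classifier cannot be estimated from finite data. Ciosek et al. (2026a) address this by perturbing each score with hyperbolic secant (sech) noise of bandwidth $h$. The calibration function becomes smooth, and the error of the perturbed classifier can be certified. They also modify training so that the model anticipates the noise.

A certificate is useful when the certified number is small, and the noise itself contributes to that number. Perturbing a calibrated classifier gives error $O(h)$, and this order is attained. Can a classifier that anticipates the noise cancel its effect, and what must it give up to do so? We have not found this question in the literature.

**Contributions**

1. **A sharp trade-off.** At misclassification rate $\alpha$, the best sech-perturbed classifier has calibration error of order $\alpha e^{-\alpha/h}$. The lower bound applies to every architecture and training method.
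2. **General noise.** The tail of the noise gives a lower bound on the calibration error. We nearly attain it whenever widening the noise is equivalent to adding independent noise. Without this property, the conclusion can fail.
3. **Given classifiers and tasks.** An explicit correction reduces the error caused by the noise to $\varepsilon$, at a Brier cost of $O(h\log(1/\varepsilon))$ for a calibrated classifier. For each task, we characterize the limiting score distributions that are compatible with exponentially small calibration error.

## 2 Preliminaries

**Perturbation** A classifier is described by the joint law of its score $u\in[0,1]$ and the label $y\in\{0,1\}$. For $0<h\le1/2$, the perturbed score $s\in[0,1]$ has conditional density
$$k(s\mid u)=\frac{\operatorname{sech}((s-u)/h)}{N(u)} .$$
The normalizer satisfies $h\le h\arctan\sinh(1/h)\le N(u)\le\pi h$ (Ciosek et al., 2026a). Equivalently, $s=u+Z$, where $Z$ has density $\kappa(x)=\operatorname{sech}(x/h)/(\pi h)$ and is redrawn until $s\in[0,1]$. Since $|\tanh|\le1$, every nonnegative mixture $f$ of shifts of $\kappa$ satisfies
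$$f(s')\le e^{|s-s'|/h}f(s).\tag{1}$$

**Errors** With $\eta(s)=\mathbb E[y\mid s]$, define
$$\mathrm{CE}=\mathbb E|\eta(s)-s|=\sup_{|\varphi|\le1}\mathbb E[(y-s)\varphi(s)],\qquad \mathrm{err}=\mathbb P\big(y\ne\mathbf 1\{s>1/2\}\big).$$
Write $m(s)=\min(s,1-s)$. Taking $\varphi=\pm(\mathbf 1\{s\le1/2\}-\mathbf 1\{s>1/2\})$ gives
$$|\mathrm{err}-\mathbb E\,m(s)|\le\mathrm{CE}.\tag{2}$$

**Main Objective** We want to determine
$$\boxed{\mathrm{CE}^\star_h(\alpha)=\inf\{\mathrm{CE}:\mathrm{err}\le\alpha\},}$$
where the infimum is over all laws of $(u,y)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Structure of Results

**The Obstruction** By (1), noise carries some positive examples to scores near zero, and their density cannot vanish there as calibration requires. The only way to make this effect small is to keep most scores far from $0$ and $1$. By (2), a calibrated classifier with such scores makes many mistakes.

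**Seeds** Our upper bounds start from a centered version of the problem. A *seed of radius $t$* is a pair $(U,Q)\in[-t,t]\times\{-t,t\}$ that is independent of $Z$ and has the same law as $(-U,-Q)$. Its *defect* is
$$D=\mathbb E\big|\mathbb E[Q-U-Z\mid U+Z]\big|.$$
For $t\le1/2$, set $u=t+U$ and draw $y\sim\mathrm{Bernoulli}(t+Q)$. The untruncated score $s=u+Z$ then satisfies
$$\mathrm{CE}=D,\qquad \mathbb E s=\mathbb E y=t.\tag{3}$$

**Main Proof Technique** Noise $Z$ is *self-decomposable* if, for each $\lambda>1$, the variable $\lambda Z$ has the law of $Z+Z_\lambda$ for some independent $Z_\lambda$ (Sato, 1999). The sech law has this property (Appendix B). By the minimax theorem, a good seed exists if each test function $\varphi$ can be answered by a single score. We find that score by minimizing a smoothed primitive of $\varphi$ plus a barrier. At a global minimum, neither shifting nor widening the noise can decrease the objective. These two first-order conditions are exactly what is needed.

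## 4 Calibration Under the Sech Perturbation

We use two lemmas, proved in Appendices A and B.

**Lemma 1 (Boundary Values).** *Suppose $\mathbb E[y\mid u]\ge a$ almost surely, where $0\le a\le1-h$. Let $f$ be the density of $s$, and let $f_a(s)=\mathbb E[(y-a)k(s\mid u)]$. Then*
$$h f_a(a)+h^2f(a)\le C\cdot\mathrm{CE}.$$

**Lemma 2 (Existence of Seeds).**

(a) *For sech noise and $t\ge C_0h$, with $C_0$ an absolute constant, some seed of radius $t$ has $D\le Cte^{-t/h}$.*

(b) *Let $Z$ be self-decomposable, with finite mean and a symmetric unimodal density $\kappa$. If $\mathbb P(Z>t)\le1/8$, some seed of radius $t$ has*
$$D\le32t^2\kappa(t)+9\,\mathbb E[Z;Z>t].$$

**Proposition 1 (Accuracy–Calibration Trade-off).** *For all $0<h\le\alpha\le1/2$,*
$$c\,\alpha e^{-\alpha/h}\le\mathrm{CE}^\star_h(\alpha)\le C\,\alpha e^{-\alpha/h}.$$
*With no constraint on accuracy, the least calibration error is $\Theta(e^{-1/(2h)})$.*

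*Proof.* We begin with the lower bound. Lemma 1 with $a=0$, together with (1), gives for $x\ge0$
$$\mathbb P(s\le x)\le hf(0)e^{x/h}\le \frac Ch\,\mathrm{CE}\,e^{x/h},$$
$$\mathbb E[s;s\le x]\le\mathrm{CE}+\int_0^{\min(x,1)}f_0\le C\,\mathrm{CE}\,e^{x/h}.$$
The same bounds hold for $1-s$ by symmetry, and hence for $m=m(s)$. We also have
$$\mathbb P(m\le x)\le\mathbb P(m\le\alpha/2)+\frac2\alpha\,\mathbb E[m;m\le x].$$
Integrating over $0\le x\le\alpha+2h$ and using $\alpha\ge h$, we obtain
$$\alpha+2h-\mathbb E m\le C\,\mathrm{CE}\Big(\frac\alpha h e^{\alpha/(2h)}+\frac h\alpha e^{\alpha/h}\Big)\le C\,\mathrm{CE}\,\frac h\alpha e^{\alpha/h}.$$
Thus, for a small enough $c\le1$,
$$\mathrm{CE}\le c\,\alpha e^{-\alpha/h}\quad\Longrightarrow\quad\mathbb E m\ge\alpha+h.\tag{4}$$
The premise of (4) implies $\mathrm{CE}<h$, so (2) then gives $\mathrm{err}>\alpha$. For $\alpha=1/2$, the conclusion of (4) is impossible, which proves the unconstrained lower bound too.

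For the upper bound, first suppose $t=\alpha-h\ge C_0h$. Take the seed of Lemma 2(a) and the variables $(u,y,s)$ in (3). Let $p=\mathbb P(s\in[0,1])$, so that $p=\mathbb E N(u)/(\pi h)\ge1/\pi$. By (1), $\mathbb E(Z-x)_+\ge h\,\mathbb P(Z>x)$. Since $\eta\in[0,1]$, it follows that
$$D\ge\mathbb E\operatorname{dist}(s,[0,1])\ge h(1-p).$$

Now condition on $s\in[0,1]$. This reweights the law of $(u,y)$, gives $s$ the conditional density $k(s\mid u)$, and leaves $\eta$ unchanged. The result is a sech-perturbed classifier with $\mathrm{CE}\le\pi D\le C\alpha e^{-\alpha/h}$ and $\mathbb E y\le t/p$. By (2) and $m(s)\le s$,
$$\mathrm{err}\le\mathbb E y+2\,\mathrm{CE}\le t+\pi tD/h+2\pi D\le t+h=\alpha,$$
after enlarging $C_0$ if necessary.

If $\alpha<(C_0+1)h$, take $u=y=0$. Then $\mathrm{CE}=\mathbb E s\le2h\le C\alpha e^{-\alpha/h}$. Put $A=1/(2h)$. The inequality $\operatorname{sech}(x+A)\le\operatorname{sech}x\operatorname{sech}A$ for $x\ge0$ gives
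$$\mathrm{err}\le\frac1{1+\cosh A}\le\frac1{2A}=h\le\alpha.\qquad\square$$

**The Price of Calibration** Let $Ce^{-1/(2h)}\le\varepsilon\le h/e$ and $L=\log(h/\varepsilon)$. Inverting Proposition 1, the least misclassification rate compatible with $\mathrm{CE}\le\varepsilon$ is
$$h\,\big(L+\log L+O(1)\big).$$
On separable data, the noise alone misclassifies only an $O(e^{-1/(2h)})$ fraction of examples. The remaining mistakes have to be made deliberately.

**A Numerical Example** Ciosek et al. (2026a) use $h=2^{-6}$. At this bandwidth, the density of $m(s)$ on $[0,1/4]$ is at most $(1+\operatorname{sech}16)/\min_uN(u)\le1/(1.57h)$. Hence $\mathbb E m\ge1.57h/2$, and every perturbed classifier has $\mathrm{err}+\mathrm{CE}>0.012$.

## 5 Calibration Under General Noise

In this section $s=u+Z$, with $u\in[0,1]$ and no truncation. The definitions of CE and err, and inequality (2), apply unchanged.

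**Proposition 2 (Trade-off Under General Noise).** *Let $Z$ be symmetric with finite mean, and let $0<\alpha\le1/2$.*

(a) *Every classifier with $\mathrm{err}\le\alpha+\mathrm{CE}$ has $\mathrm{CE}\ge\frac13\,\mathbb E(Z-\alpha-\mathbb E|Z|)_+$.*

(b) *Suppose $Z$ is self-decomposable with unimodal density $\kappa$, and $\mathbb P(Z>\alpha)\le1/8$. Then some classifier has $\mathrm{err}\le\alpha+\mathrm{CE}$ and*
$$\mathrm{CE}\le32\alpha^2\kappa(\alpha)+9\,\mathbb E[Z;Z>\alpha].$$

*Proof.* The function $T(x)=\mathbb E(Z-x)_+$ is convex, nonincreasing and 1-Lipschitz. By (2), $\mathbb E m(u)\le\alpha+2\,\mathrm{CE}+\mathbb E|Z|$. Therefore
$$\mathrm{CE}\ge\mathbb E\operatorname{dist}(s,[0,1])=\mathbb E[T(u)+T(1-u)]\ge T(\mathbb E m(u))\ge T(\alpha+\mathbb E|Z|)-2\,\mathrm{CE}.$$
This proves (a). Part (b) follows from Lemma 2(b) with $t=\alpha$, together with (2) and (3). $\square$

At $\alpha=1/2$ the accuracy constraint always holds. Part (a) thus rules out exact calibration for every such noise with unbounded support.

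**Examples** Fix $\alpha$ and let the scale $h$ of the noise tend to zero. The two bounds give the following least calibration errors. Student's law is self-decomposable by Halgreen (1979).

| Noise | Least CE |
|---|---|
| Gaussian | $\exp(-(\alpha^2/2+o(1))/h^2)$ |
| Laplace or sech | $\exp(-(\alpha+o(1))/h)$ |
| Student, $d>1$ degrees of freedom | $\Theta_{\alpha,d}(h^d)$ |

Conditioning on $s\in[0,1]$ shows that the truncated Gaussian also permits $\mathrm{CE}\le\exp(-(1/8-o(1))/h^2)$. Ciosek et al. (2026a) prefer sech to the Gaussian because it gives a better derivative bound. For attainable calibration at small $h$, the order is reversed.

**Why Self-Decomposability?** The assumption cannot simply be dropped. For noise of variance $\sigma^2>0$, exact calibration implies
$$\operatorname{Cov}(y,u)=\operatorname{Cov}(y,s)=\operatorname{Var}s=\operatorname{Var}u+\sigma^2.$$
By Cauchy–Schwarz, $\operatorname{Var}y\ge(\operatorname{Var}u+\sigma^2)^2/\operatorname{Var}u\ge4\sigma^2$. Uniform noise on $[-0.45,0.45]$ has $4\sigma^2=0.27>1/4$, so it admits no calibrated classifier. Yet the bound in (b) would be zero at $\alpha=1/2$.

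## 6 Calibration on a Given Task

So far we could choose the joint law of scores and labels. We now fix the data distribution, and allow the classifier to randomize before the perturbation.

**Correcting a Classifier** Let $Z$ be any symmetric noise. Assume the final score lies in $[0,1]$ and equals $u+Z$ whenever $u+Z\in[0,1]$. This covers both redrawing and clipping.

Start from a classifier with score $s_0$, calibration function $\eta_0$ and calibration error $\mathrm{CE}_0$. Let $\xi=1$ on the upper half of its scores and $\xi=-1$ on the lower half, breaking ties at random so that $\mathbb E\xi=0$. Put $\mu=\mathbb Ey$ and $\Delta=\mathbb E[\xi y]$. Then $\mathbb E[y\mid\xi]=\mu+\xi\Delta$.

Choose $0<\rho\le\Delta/2$ with $\mathbb P(|Z|\le\rho)>0$. Let $\nu$ be the law of $Z$ given $|Z|\le\rho$, and set $\theta=2\rho/\Delta$. On each input, proceed as follows.

1. With probability $1-\theta$, set $s'=s_0$ and draw $U\sim\nu$.
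2. Otherwise, let $s'$ be the score of an independent unlabeled example, and draw $U$ from the law $(1+\xi x/\rho)\,\nu(dx)$.
3. Set $v=(1-\theta)s'+\theta\mu$, and pass $u=v+U$ to the perturbation.

**Proposition 3 (Correction Before Perturbation).** *The perturbed output satisfies*
$$\mathrm{CE}\le\mathrm{CE}_0+\mathbb P(|Z|>\rho).$$
*If $\mathrm{CE}_0=0$, the Brier loss $\mathbb E(y-s)^2$ exceeds that of $s_0$ by at most $4\rho+\mathbb P(|Z|>\rho)$.*

*Proof.* Since $\Delta\le\min(\mu,1-\mu)$, we have $v\in[2\rho,1-2\rho]$. In both branches, $s'$ has the law of $s_0$ and $U\sim\nu$ is independent of it. The branch is therefore independent of $(s',U)$. In the second branch, $\mathbb E[\xi\mid s',U]=U/\rho$. Hence
$$\mathbb E[y\mid s',U]=(1-\theta)\eta_0(s')+\theta(\mu+\Delta U/\rho)=v+2U+(1-\theta)(\eta_0(s')-s').$$

Condition on the independent event $|Z|\le\rho$. Then $s=v+U+Z$, and $U,Z$ are i.i.d., so $\mathbb E[U-Z\mid s',s]=0$. Consequently,
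$$\mathbb E[y-s\mid s',s]=(1-\theta)(\eta_0(s')-s').$$
The complementary event contributes at most its probability to $\mathbb E[(y-s)\varphi(s)]$. This proves the first claim.

If $\mathrm{CE}_0=0$, then $s$ is calibrated given $|Z|\le\rho$. Its conditional Brier loss is
$$\mu(1-\mu)-\operatorname{Var}(s\mid|Z|\le\rho)\le\mu(1-\mu)-(1-\theta)^2\operatorname{Var}s_0.$$
This exceeds the loss of $s_0$ by at most $2\theta\operatorname{Var}s_0$. For a median $M$ of $s_0$, we have $\Delta=\mathbb E|s_0-M|\ge\operatorname{Var}s_0$, so the excess is at most $4\rho$. The complementary event again adds at most its probability. $\square$

**Optimality of the Cost** For sech noise, $\rho=h\log(2/\varepsilon)$ gives $\mathbb P(|Z|>\rho)\le\varepsilon$. When $\varepsilon\le h^2$ and $\rho\le\Delta/2$, the Brier cost is $O(h\log(1/\varepsilon))$. For small $h$, no method has a better worst-case order. Indeed,
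$$\mathbb E(y-s)^2=\mathbb E[s(1-s)]+\mathbb E[(y-s)(1-2s)]\ge\tfrac12\mathbb E m-\mathrm{CE}.$$
Applying (4) with $\alpha=h\log(ch/\varepsilon)$ shows that $\mathrm{CE}\le\varepsilon$ forces a loss of at least $ch\log(1/\varepsilon)$, even if $s_0=y$.

**The Best Exponent for Each Task** Return to the sech perturbation. Let $X$ be the input and $q=\mathbb E[y\mid X]$. Let $[a,b]$ be the smallest interval containing $q$ almost surely, and assume $a<b$.

Write $V\preceq q$ if $\mathbb EV=\mathbb Eq$ and $\mathbb E|V-x|\le\mathbb E|q-x|$ for all $x$. By Strassen (1965), this holds exactly when some coupling has $\mathbb E[q\mid V]=V$. These are thus the score distributions of calibrated classifiers without noise. The perturbation adds one further restriction.

**Proposition 4 (Attainable Score Distributions).** *Fix the task, $t>0$ and a random variable $V$. The following are equivalent.*

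(a) *There are classifiers for the task whose perturbed scores converge in law to $V$ as $h\to0$, with $\mathrm{CE}\le e^{-(t-o(1))/h}$.*

(b) *$V\preceq q$, and $a+t\le V\le b-t$ almost surely.*

*In particular, the least calibration error on the task is*
$$\exp\Big(-\frac{\min(\mu-a,\;b-\mu)+o(1)}h\Big).$$

*Proof.* Assume (a), even just along a sequence of bandwidths. We have $|\mathbb Es-\mu|\le\mathrm{CE}$, and Jensen's inequality gives $\mathbb E|s-x|\le\mathbb E|q-x|+\mathrm{CE}$. Hence $V\preceq q$, and in particular $V\in[a,b]$. For $\tau<t$, Lemma 1 and (1) give
$$\mathbb P(|s-a|<\tau)\le2hf(a)e^{\tau/h}\le\frac Ch\,\mathrm{CE}\,e^{\tau/h}\to0.$$
The same holds at $b$ by symmetry, which proves (b).

Now assume (b). Fix $\theta\in(0,1)$, $\tau\in(0,t)$ and an integer $r\ge1$. Put $v=(1-\theta)V+\theta\mu\in[a+t,b-t]$. Let $S$ be a sum of $r$ independent copies of $Z$, independent of $v$. Let $W$ be $(1+1/r)S$ clipped to $[-\tau,\tau]$.

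We claim that $v+W\preceq q$ for small $h$. The means agree, and $v+W$ lies in the compact interval $J=[a+t-\tau,\,b-t+\tau]\subset(a,b)$. For $x\notin J$, we have $\mathbb E|v+W-x|=|\mu-x|\le\mathbb E|q-x|$. For $x\in J$,
$$\mathbb E|v+W-x|\le\mathbb E|q-x|-\theta\big(\mathbb E|q-x|-|\mu-x|\big)+\mathbb E|W|.$$
The term in parentheses is continuous and positive on $J$, while $\mathbb E|W|\to0$. This proves the claim.

By Strassen's theorem, a classifier can sample $v+W$ from $q$ so that $\mathbb E[y\mid v+W]=v+W$. It then samples $(v,S)$ from its conditional law given $v+W$, which yields $\mathbb E[y\mid v,S]=v+W$. Let $u$ be $v+S$ clipped to $[0,1]$.

Let $Z$ be the first draw of the perturbation and put $s^\circ=v+S+Z$. Then $s=s^\circ$ outside the event $E=\{\max(|S|,|S+Z|)>\tau\}$. Exchangeability gives $\mathbb E[(1+1/r)S\mid v,S+Z]=S+Z$. Comparing $(y-s)\varphi(s)$ with $(y-s^\circ)\varphi(s^\circ)$, we get
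$$\mathrm{CE}\le\mathbb E\big((1+1/r)|S|-\tau\big)_++\mathbb E\big[(2+|S+Z|)\mathbf 1_E\big].$$
For $|\lambda|<1$, the moment $\mathbb Ee^{\lambda Z/h}$ is finite and does not depend on $h$. By the Chernoff and Hölder inequalities, the right side is at most $\exp(-(\tau r/(r+1)-o(1))/h)$. Also, $s\to v$ in law. Letting $\theta\to0$, $\tau\to t$ and $r\to\infty$ slowly enough as $h\to0$ proves (a).

For the last statement, take $V\equiv\mu$ to attain the exponent. A larger exponent $t$ along some sequence would, by compactness, give a limit $V$ with mean $\mu$ and support in $[a+t,b-t]$. This is impossible. $\square$

Without noise, every task admits the calibrated constant prediction $\mu$. With noise, the attainable calibration depends on how far the most informative inputs move the label probability away from $\mu$.

## 7 Related Work

**Noise for Measurement** The perturbation is due to Ciosek et al. (2026a). Ciosek et al. (2026b) use analyticity to estimate the perturbed error at a nearly parametric rate. Chidambaram et al. (2024) and Błasiok and Nakkiran (2024) use noise or smoothing to define estimable calibration measures. These works evaluate a given classifier, whereas we optimize over classifiers.

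**Noise for Calibration** The closest guarantees concern noisy post-processing. Hartline et al. (2025) obtain calibration error $O(\sqrt d)$ from a predictor at distance $d$ from calibration. See also Kakade and Foster (2008) and Gopalan et al. (2026). Bounds of this kind pay for the displacement caused by the noise. Our constructions go exponentially below that displacement, and Proposition 1 gives the limit.

**Linear Conditional Means** The identity $\mathbb E[2U\mid U+Z]=U+Z$ for i.i.d. summands is classical. It underlies the linear equilibrium of Kyle (1985), and related matching conditions are studied by Akyol et al. (2012). Section 6 uses it and its version for several summands. With the clipping needed for binary labels, the two-summand identity gives only half the exponent of Proposition 1.

**Proof Tools** Comparing calibrated forecasts by convex order goes back to Blackwell (1953) and DeGroot and Fienberg (1983). Obtaining calibration from the minimax theorem is an idea of Hart, reported by Foster and Vohra (1998). Our barrier argument is modeled on the comparison arguments of stochastic control.

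## 8 Practical Advice

> Unchanged AUROC is not enough to justify a bandwidth. To reach calibration error $\varepsilon\ll h$ at misclassification rate $\alpha$ under the sech perturbation, one needs $h\log(h/\varepsilon)\le\alpha+O(h)$. If this fails, reduce $h$, because no amount of training or data can compensate. When $h\log(1/\varepsilon)$ is small compared with $\Delta$, Proposition 3 removes almost all of the miscalibration caused by the noise.

## 9 Conclusions

The perturbation that makes calibration measurable also limits how good calibration can be. We determined this limit up to constants for the sech kernel, and in the exponent for every fixed task with nonconstant label probability. For self-decomposable noise, we showed that the tail of the noise governs it.

## 10 Limitations

Our results concern binary labels and population quantities, and we report no experiments. The seeds of Lemma 2 come from an existence argument, and their constants are not optimized. Proposition 4 is asymptotic in $h$.

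We treat noise added to probabilities. Noise added to logits can behave differently: with balanced classes and Gaussian logit noise, one can arrange that the perturbed logit is $\mathcal N(\pm\sigma^2/2,\sigma^2)$ given the label, which is exactly calibrated.

## A Proof of the Boundary Lemma

The residual is $R(s)=(\eta(s)-s)f(s)=f_a(s)-(s-a)f(s)$, and $\mathrm{CE}=\int_0^1|R|$. The assumption on $\mathbb E[y\mid u]$ makes $f_a$ a nonnegative mixture, so both $f_a$ and $f$ satisfy (1).

Put $x_1=hf_a(a)$ and $x_2=h^2f(a)/2$. For $\delta\in(0,1]$, integrate $R$ over $[a,a+\delta h]$ and $-R$ over $[a,a+h]$. This gives
$$e^{-1}\delta x_1-e\delta^2x_2\le\mathrm{CE},\qquad e^{-1}x_2-ex_1\le\mathrm{CE}.$$
The second inequality says $x_2\le e\,\mathrm{CE}+e^2x_1$. Substituting it into the first yields
$$x_1\le(e/\delta+e^3\delta)\,\mathrm{CE}+e^4\delta x_1.$$
With $\delta=e^{-4}/2$, we get $x_1\le C\cdot\mathrm{CE}$, and then $x_2\le C\cdot\mathrm{CE}$. $\square$

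## B Existence of Seeds

### B.1 A Comparison Lemma

**Lemma 3 (Barriers).** *Let $Z$ be self-decomposable, with finite mean and a symmetric density $\kappa$. For $t>0$ and a bounded measurable function $w$, define*
$$g(x)=\mathbb E\,w(x+Z),\qquad j(x)=-\mathbb E[(x+Z)w(x+Z)],$$
$$B(u)=\int_0^u\big(g(t-x)-g(t+x)\big)\,dx.$$
*Suppose that for every $u>t$ there is $u'\in[0,t]$ with $B(u)-B(u')\ge u-u'$. Then the least defect of a seed of radius $t$ is attained, and satisfies*
$$D\le2\sup_{x\ge0}j(x)+2t\sup_{x\ge t}g(x).\tag{5}$$

*Proof.* For $\varphi$ in the unit ball of $L^\infty(\mathbb R)$, let
$$\ell(u,q,\varphi)=\mathbb E[(q-u-Z)\varphi(u+Z)]=\int(q-s)\kappa(s-u)\varphi(s)\,ds.$$
The defect of a law $P$ on $[-t,t]\times\{-t,t\}$ is $\max_\varphi\mathbb E_P\ell$.

These laws form a weakly compact convex set, and the unit ball is weak-* compact and convex. Since $(1+|s|)\kappa(s)$ is integrable, $\mathbb E_P\ell$ is affine and continuous in each of $P$ and $\varphi$. Sion's (1958) minimax theorem gives
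$$\min_P\max_\varphi\mathbb E_P\ell=\max_\varphi\ \min_{|u|\le t,\;q=\pm t}\ell(u,q,\varphi).$$
The defect is convex in $P$ and invariant under reflection, so a minimizing $P$ can be taken symmetric. It remains to bound the inner minimum on the right for a fixed $\varphi$.

Put $\psi(s)=w(t-s)-w(t+s)$, and let $H$ be a primitive of $\varphi+\psi$. The function $G(u)=\mathbb EH(u+Z)$ is the sum of $B$ and a 1-Lipschitz function. Since $B$ is even, the hypothesis implies that $G$ attains its minimum over all of $\mathbb R$ at some $u_*\in[-t,t]$.

For $\lambda>1$, self-decomposability gives
$$\mathbb EH(u_*+\lambda Z)=\mathbb EG(u_*+Z_\lambda)\ge G(u_*).$$
We may differentiate under the expectation, because $H$ is Lipschitz and $Z$ is integrable with a density. Differentiating $G$ at $u_*$, and the last display at $\lambda=1$, gives
$$\mathbb EH'(u_*+Z)=0,\qquad\mathbb E[ZH'(u_*+Z)]\ge0.$$
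Hence $\mathbb E[(q-u_*-Z)H'(u_*+Z)]\le0$ for every $q$. Equivalently,
$$\ell(u_*,q,\varphi)\le\mathbb E[(u_*+Z-q)\psi(u_*+Z)].$$
Choose $q=t$ if $u_*\ge0$, and $q=-t$ otherwise. By the symmetry of $Z$, the right side equals
$$j(t-|u_*|)+j(t+|u_*|)+2t\,g(t+|u_*|).$$
This proves (5). $\square$

### B.2 Proof of Lemma 2(a)

We first check self-decomposability. The characteristic function of $Z/h$ is
$$\operatorname{sech}(\pi\omega/2)=\prod_{i\ge0}\big(1+\omega^2/(2i+1)^2\big)^{-1}.$$
Thus $Z$ is an $L^2$-convergent sum of independent Laplace variables. Each summand is self-decomposable, because for $\lambda>1$
$$\frac{1+\omega^2}{1+\lambda^2\omega^2}=\lambda^{-2}+\frac{1-\lambda^{-2}}{1+\lambda^2\omega^2}$$
is a characteristic function. The sum inherits the property.

Take $w=4\cdot\mathbf 1_{(-\infty,0)}+40\cdot\mathbf 1_{[h,2h]}$. For $x,z\ge0$, we have $\kappa(x+z)\le2e^{-z/h}\kappa(x)$ and $\kappa(x-z)\ge e^{-z/h}\kappa(x)$. So, for $x\ge0$,
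$$j(x)=4\int_0^\infty z\kappa(x+z)\,dz-40\int_h^{2h}z\kappa(x-z)\,dz\le(8-60e^{-2})h^2\kappa(x)<0.$$
Moreover, $g(x)\le Ce^{-x/h}$ for $x\ge0$, and $g(x)\ge2$ for $x\le0$. If $u\ge t\ge C_0h$ and $C_0$ is large enough, then $B'(u)\ge2-Ce^{-2t/h}\ge1$. Lemma 3 applies with $u'=t$ and gives $D\le Cte^{-t/h}$. $\square$

### B.3 Proof of Lemma 2(b)

Choose $\delta>0$ small enough that $\mathbb P(Z>\delta)\ge3/8$, and take
$$w=\frac{16t}\delta\mathbf 1_{[-\delta,0]}+3\cdot\mathbf 1_{(-\infty,-t)}.$$
Then $g=g_1+g_2$, where
$$g_1(x)=\frac{16t}\delta\,\mathbb P(x\le Z\le x+\delta),\qquad g_2(x)=3\,\mathbb P(Z>x+t).$$
For $u\ge t$, the contribution of $g_1$ to $B(u)$ is at least
$$\int_0^\infty g_1-2\int_t^\infty g_1\ge16t\big(\mathbb P(Z>\delta)-2\,\mathbb P(Z>t)\big)\ge2t.$$
The difference $g_2(t-x)-g_2(t+x)$ is nonnegative for $x\ge0$. For $x\ge2t$ it is at least $3(1/2-1/8)>1$. Therefore $B(u)\ge2t+(u-2t)_+\ge u$, and Lemma 3 applies with $u'=0$.

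By unimodality,
$$\sup_{x\ge0}j(x)\le16t\,\mathbb P(0\le Z\le\delta)+3\,\mathbb E[Z;Z>t],$$
$$\sup_{x\ge t}g(x)\le16t\kappa(t)+3\,\mathbb P(Z>2t).$$
Insert these bounds into (5) and use $2t\,\mathbb P(Z>2t)\le\mathbb E[Z;Z>t]$. The least defect does not depend on $\delta$, so letting $\delta\to0$ gives
$$D\le32t^2\kappa(t)+9\,\mathbb E[Z;Z>t].\qquad\square$$
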